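\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newenvironment{Proof}{\noindent{\bf Proof:}\ }{\hfill$\Box$\par\medskip}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{A short proof of the entropy lower bounds\\ for deep and shallow neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Carl type inequalities of Petrova and Wojtaszczyk. These use the entropy numbers of a compact set $\cK$ to bound from below its Lipschitz widths, and hence the error of its approximation by deep and shallow neural networks. The proof rests on one explicit inequality and needs no argument by contradiction and no distinction of cases.

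\noindent
{\bf AMS subject classification:} 41A46, 41A65, 68T07

\noindent
{\bf Key words:} Lipschitz widths, entropy numbers, neural networks
\end{abstract}

\section{Introduction}

A neural network with bounded parameters can be described to high accuracy by a limited number of bits, so it cannot approximate well every element of a class with large entropy. Petrova and Wojtaszczyk \cite{PW2} made this precise for an arbitrary compact subset $\cK$ of a Banach space $X$. The purpose of this paper is to give a simpler proof of their result.

Their main theorem, \cite[Theorem 5.4]{PW2},\footnote{Statement numbers refer to the arXiv versions, and for \cite{PW2} to that of December 2022. Theorem 5.4 is Theorem 9 in the journal version.} concerns the Lipschitz widths $d_n^{\gamma_n}(\cK)_X$ with $\gamma_n=2^{\varphi(n)}$ and $\varphi(n)\geq c\log_2n$. It states that
$$
\epsilon_m(\cK)_X\gtrsim\frac{[\log_2m]^\beta}{m^{\alpha}}
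\quad\Rightarrow\quad
d_n^{\gamma_n}(\cK)_X\gtrsim\frac{[\log_2(n\varphi(n))]^\beta}{[n\varphi(n)]^{\alpha}},
$$
both when $\alpha>0$, $\beta\in\R$, and when $\alpha=0$, $\beta<0$. For example, on such a class the error of Deep Neural Networks (DNNs) of fixed width, depth $n$ and polynomially growing parameters is $\gtrsim[\log_2n]^{\beta-\alpha}n^{-2\alpha}$. For Shallow Neural Networks (SNNs) of width $W$ the corresponding bound is $[\log_2W]^{\beta-\alpha}W^{-\alpha}$.

The proof in \cite{PW2} starts from a proposition of \cite{PW1}, in which the parameter ball is covered at a scale determined by the unknown width. The width then appears on both sides of an inequality, once under nested logarithms. It is extracted by two arguments by contradiction along subsequences, with five cases in all. The sequel \cite{PW3} quotes the theorem, and we know of no other proof of it.

We let the scale depend only on the number of bits spent. This gives, for all $n,m,s\in\N$ and $\gamma\geq1$,
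\begin{equation}\label{intro}
\epsilon_{2sm}(\cK)_X\leq d_n^\gamma(\cK)_X+m^{-s},\quad\hbox{provided}\quad m\geq n\log_2(4n\gamma),
\end{equation}
see Lemma \ref{key}. The width appears once, and the other two terms involve neither $n$ nor $\gamma$. For $s>\alpha$ the last term is negligible, so the theorem follows by subtraction, see Theorem \ref{main}. The resulting bound is uniform in $n$ and $\gamma$, and therefore also contains the case of constant $\gamma$, which was proved separately in \cite{PW1}.

To pass to networks one needs their Lipschitz dependence on the parameters. In \cite{PW2,PW3} this is obtained by solving a recurrence for the size of the neurons and feeding it into a second recurrence for their increments. We use instead the classical submultiplicative norm on Lipschitz functions, see \cite{S}. Each layer multiplies this norm by at most a fixed factor, and this one estimate covers all depths, widths and Lipschitz activation functions.

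The ingredients of the proof are known. The volume bound for nets is classical, see \cite{CS}. The transfer of a net by a Lipschitz mapping is \cite[Lemma 3.1]{PW1}, and our intermediate step (\ref{net}) is an additive form of the first statement of \cite[Lemma 6.1]{PW2}. Discretizing networks to polynomial accuracy is also a familiar idea, see \cite{EPGB} and \cite[Theorem 10]{SX}; for their covering numbers see \cite{OB}. The arguments closest to ours are in \cite{GBRG} and \cite{MX}. Gonon, Brisebarre, Gribonval and Riccietti \cite{GBRG} cover Lipschitz parametrized families at every polynomial scale and compare the exponents of approximation and entropy. Mao and Xu \cite{MX} convert rates in parameters into rates in bits, and obtain lower bounds in concrete problems by comparing entropy numbers. The accuracy in \cite{GBRG} and in \cite[Proposition 3]{MX} is a power of the number of parameters, which is too coarse for the theorem above when $\alpha>0$ and $\varphi$ grows faster than every power. Our contribution is the form (\ref{intro}), with a power of the number of bits, and the observation that it yields the whole theorem, logarithms included.

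We fix the notation in \S\ref{S2} and prove the Lipschitz estimate for networks in \S\ref{S3}. The main theorem and its consequences for DNNs and SNNs are proved in \S\ref{S4}. The companion upper bounds for entropy numbers are derived in \S\ref{S5}. Some closing remarks are made in \S\ref{S6}, and an example is given in \S\ref{S7}.

\section{Preliminaries}\label{S2}

Throughout, $\cK$ is a nonempty compact subset of a Banach space $X$. For $S\subset X$ we put
$$
E(\cK,S)_X:=\sup_{f\in\cK}\,\inf_{g\in S}\|f-g\|_X.
$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that may depend on the fixed data, such as $\cK$, $\alpha$ and $\beta$, but not on the quantities that vary. Given $\alpha\geq0$ and $\beta\in\R$, we write
$$
\eta(t):=t^{-\alpha}[\log_2t]^\beta,\quad t\geq2.
$$
Comparable numbers $u,t\geq2$ have comparable logarithms, and so
\begin{equation}\label{reg}
u\asymp t\quad\Rightarrow\quad\eta(u)\asymp\eta(t).
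\end{equation}

\subsection{Neural networks}

Whenever networks are discussed, $\Omega:=[0,1]^d$ and $C(\Omega)$ is continuously embedded in $X$, that is, $\|g\|_X\leq c_0\|g\|_{C(\Omega)}$ for some $c_0\geq1$. The activation $\sigma:\R\to\R$ is any Lipschitz function, for instance ReLU or a Lipschitz sigmoidal function. We choose $L\geq1$ such that
\begin{equation}\label{sigma}
|\sigma(0)|\leq L,\qquad|\sigma(t)-\sigma(t')|\leq L|t-t'|,\quad t,t'\in\R.
\end{equation}
The output of a network of width $W\geq2$ and depth $\ell\geq1$ is the function
\begin{equation}\label{NN}
A^{(\ell)}\circ\sigma\circ A^{(\ell-1)}\circ\ldots\circ\sigma\circ A^{(0)}\in C(\Omega).
\end{equation}
Here $\sigma$ acts coordinatewise, and the mappings $A^{(0)}:\R^d\to\R^W$, $A^{(j)}:\R^W\to\R^W$ for $0<j<\ell$, and $A^{(\ell)}:\R^W\to\R$ are affine. Their matrices and biases contain
$$
N:=W(d+1)+(\ell-1)W(W+1)+W+1
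$$
parameters. Let $\Sigma(W,\ell,w)$ be the set of outputs for which all parameters lie in $[-w,w]$. We assume $w\geq1$, since a smaller bound only shrinks this set. We write the parameters as $wy_1,\ldots,wy_N$, where $y\in Q:=[-1,1]^N$, and denote the function (\ref{NN}) by $\Phi(y)$. Thus $\Sigma(W,\ell,w)=\Phi(Q)$.

For DNNs the width is fixed and $\ell\to\infty$. For SNNs we have $\ell=1$ and $W\to\infty$.

\subsection{Lipschitz widths}

The Lipschitz widths of $\cK$, introduced in \cite{PW1}, are the numbers
$$
d_n^\gamma(\cK)_X:=\inf_{\|\cdot\|_Y}\,\inf_{\cL}\,E(\cK,\cL(B_Y))_X.
$$
Here $\|\cdot\|_Y$ runs over the norms on $\R^n$, $B_Y$ is the closed unit ball of that norm, and $\cL$ runs over the $\gamma$-Lipschitz mappings $(B_Y,\|\cdot\|_Y)\to X$.

\subsection{Entropy numbers}

The entropy number $\epsilon_k(\cK)_X$ measures how well $\cK$ can be covered by $2^k$ balls of equal radius:
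$$
\epsilon_k(\cK)_X:=\inf\{E(\cK,S)_X:\ S\subset X,\ \#S\leq2^k\},\quad k=0,1,\ldots.
$$

\section{Neural networks as Lipschitz mappings}\label{S3}

Only the order of the logarithm of the Lipschitz constant will matter, so a rough bound suffices.

\begin{theorem}\label{lip}
Let $\Lambda:=3Lw(W+d)$. The mapping $\Phi:(Q,\|\cdot\|_{\ell_\infty^N})\to X$ is $\gamma$-Lipschitz with $\gamma:=c_0\Lambda^{\ell+1}$.
\end{theorem}

\begin{Proof}
For a Lipschitz function $g:Q\to\R$, consider the norm $\|g\|_*:=\sup|g|+\Lip(g)$. The product rule $\Lip(gh)\leq\sup|g|\Lip(h)+\Lip(g)\sup|h|$ and (\ref{sigma}) give
$$
\|gh\|_*\leq\|g\|_*\|h\|_*,\qquad\|\sigma\circ g\|_*\leq L(1+\|g\|_*).
$$
Fix $x\in\Omega$ and view each neuron as a function of $y\in Q$. It has the form $\sigma(p_0+\sum_{i=1}^kp_ig_i)$, where $k+1\leq W+d$, the $g_i$ are the values in the preceding layer, and each $p_i$ is one of the functions $y\mapsto wy_j$, so that $\|p_i\|_*=2w$. If all $\|g_i\|_*\leq R$, where $R\geq1$, then
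$$
\Big\|\sigma\Big(p_0+\sum_{i=1}^kp_ig_i\Big)\Big\|_*\leq L\big(1+2w(W+d)R\big)\leq\Lambda R.
$$
This applies to the output layer too, since the identity satisfies (\ref{sigma}). The inputs $x_i$ are constants of norm at most $1$. Hence $y\mapsto\Phi(y)(x)$ has norm at most $\Lambda^{\ell+1}$ for every $x\in\Omega$, and the embedding of $C(\Omega)$ in $X$ contributes the factor $c_0$.
\end{Proof}

Note that $N\leq(\ell+1)(W+d)^2\leq\gamma$ and $\log_2\gamma\asymp\ell\log_2(Ww)$. Since $Q$ is the unit ball of $\ell_\infty^N$, we have for this $\gamma$
\begin{equation}\label{link}
E(\cK,\Sigma(W,\ell,w))_X\geq d_N^\gamma(\cK)_X,\qquad
N\log_2(4N\gamma)\asymp T:=N\ell\log_2(Ww),
\end{equation}
with constants depending only on $d$, $L$ and $c_0$.

\section{Lower bounds for Lipschitz widths and neural network approximation}\label{S4}

\subsection{Lower bounds for Lipschitz widths}

We begin with inequality (\ref{intro}).

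\begin{lemma}\label{key}
Let $n,m,s\in\N$, $\gamma\geq1$ and $m\geq n\log_2(4n\gamma)$. Then
$$
\epsilon_{2sm}(\cK)_X\leq d_n^\gamma(\cK)_X+m^{-s}.
$$
\end{lemma}

\begin{Proof}
Let $0<\tau\leq1$ and $\rho:=\tau/\gamma\leq1$, and fix a norm $\|\cdot\|_Y$ on $\R^n$. If the points of a set $S\subset B_Y$ have mutual distances greater than $\rho$, then the balls of radius $\rho/2$ around them are disjoint and lie in $\frac32B_Y$. Comparing volumes gives $\#S\leq(3/\rho)^n$. Take such a set of largest cardinality. Every point of $B_Y$ is then within $\rho$ of $S$, and so
$$
E(\cK,\cL(S))_X\leq E(\cK,\cL(B_Y))_X+\tau
$$
for every $\gamma$-Lipschitz $\cL:B_Y\to X$. Taking the infimum over $\cL$ and $\|\cdot\|_Y$, we get
\begin{equation}\label{net}
\epsilon_k(\cK)_X\leq d_n^\gamma(\cK)_X+\tau,\quad\hbox{provided}\quad(3\gamma/\tau)^n\leq2^k.
\end{equation}
We may choose $\tau=m^{-s}$ and $k=2sm$. Indeed, both $3n\gamma$ and $m/n$ are at most $2^{m/n}$, and therefore
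$$
(3\gamma m^s)^n\leq(3\gamma m)^{sn}=\Big(3n\gamma\cdot\frac mn\Big)^{sn}\leq2^{2sm},
$$
as required.
\end{Proof}

We can now prove the main theorem. Statements (i) and (ii) below are \cite[Theorem 5.4]{PW2}.

\begin{theorem}\label{main}
If $\epsilon_m(\cK)_X\gtrsim\eta(m)$ for all large $m$, then
\begin{equation}\label{uniform}
d_n^\gamma(\cK)_X\gtrsim\eta\big(n\log_2(4n\gamma)\big),\quad n\in\N,\quad\gamma\geq1,
\end{equation}
with a constant independent of $n$ and $\gamma$. In particular, let $\gamma_n=2^{\varphi(n)}$, where $\varphi(n)\geq c\log_2n$ for some $c>0$. Then, for $\alpha,\kappa>0$ and $\beta\in\R$,
\begin{align*}
&{\rm(i)}&\epsilon_m(\cK)_X&\gtrsim[\log_2m]^\beta m^{-\alpha}
&&\Rightarrow& d_n^{\gamma_n}(\cK)_X&\gtrsim[\log_2(n\varphi(n))]^\beta[n\varphi(n)]^{-\alpha},\\
&{\rm(ii)}&\epsilon_m(\cK)_X&\gtrsim[\log_2m]^{-\kappa}
&&\Rightarrow& d_n^{\gamma_n}(\cK)_X&\gtrsim[\log_2(n\varphi(n))]^{-\kappa}.
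\end{align*}
\end{theorem}

\begin{Proof}
Fix an integer $s>\alpha$. As $m\to\infty$, we have $\epsilon_{2sm}(\cK)_X\gtrsim\eta(m)$ by (\ref{reg}), while $m^{-s}=o(\eta(m))$. Hence there are $a>0$ and $m_0\in\N$ such that
$$
\epsilon_{2sm}(\cK)_X-m^{-s}\geq a\eta(m),\quad m\geq m_0.
$$
Given $n$ and $\gamma$, put $M:=n\log_2(4n\gamma)\geq2$ and $m:=m_0\lceil M\rceil$. Lemma \ref{key} and (\ref{reg}) give
$$
d_n^\gamma(\cK)_X\geq a\eta(m)\asymp\eta(M),
$$
which is (\ref{uniform}).

If $\gamma=\gamma_n$ and $n\geq2$, then $n\varphi(n)\leq M\leq(1+3/c)n\varphi(n)$. Thus (i) follows from (\ref{uniform}) and (\ref{reg}), and so does (ii), with $(\alpha,\beta)=(0,-\kappa)$.
\end{Proof}

\begin{remark}
The last step applies when $n\geq2$ and $n\varphi(n)\geq2$. For the finitely many other $n$ the width is positive by {\rm(\ref{uniform})}, so {\rm(i)} and {\rm(ii)} hold for every $n$ for which their right-hand sides are defined. For constant $\gamma$, {\rm(\ref{uniform})} gives the bound $d_n^\gamma(\cK)_X\gtrsim[\log_2n]^{\beta-\alpha}n^{-\alpha}$ of {\rm\cite{PW1}}.
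\end{remark}

\subsection{Lower bounds for DNN and SNN approximation}

The next statement contains Corollaries 5.6 and 5.8 of \cite{PW2}, as well as their extension to arbitrary width and depth in \cite[Theorem 4.1]{PW3}. Entropy numbers with logarithmic decay correspond to $\alpha=0$.

\begin{cor}\label{nets}
If $\epsilon_m(\cK)_X\gtrsim\eta(m)$ for all large $m$, then
$$
E(\cK,\Sigma(W,\ell,w))_X\gtrsim\eta\big(N\ell\log_2(Ww)\big),\quad W\geq2,\quad\ell\geq1,\quad w\geq1.
$$
In particular, for DNNs of fixed width $W$, depth $n\geq2$ and any bound $w(n)\geq1$,
$$
E(\cK,\Sigma(W,n,w(n)))_X\gtrsim\frac{[\log_2n+\log_2(1+\log_2w(n))]^\beta}{[n^2(1+\log_2w(n))]^\alpha},
$$
and for SNNs of width $W\geq2$ and any bound $w(W)\geq1$,
$$
E(\cK,\Sigma(W,1,w(W)))_X\gtrsim\frac{[\log_2W+\log_2(\log_2W+\log_2w(W))]^\beta}{[W(\log_2W+\log_2w(W))]^\alpha}.
$$
\end{cor}

\begin{Proof}
The first estimate follows from (\ref{link}), (\ref{uniform}) and (\ref{reg}). For DNNs we have $N\asymp n$, so that $T\asymp n^2(1+\log_2w(n))$. For SNNs we have $N\asymp W$, so that $T\asymp W(\log_2W+\log_2w(W))$.
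\end{Proof}

Table \ref{T1} lists the special bounds $w$ considered in \cite{PW2}. In it, $n$ is the depth of the DNN or the width of the SNN. In each row $T\asymp n^r[\log_2n]^q$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||c|c|c|c||}
\hline
network&$w(n)$&$(r,q)$&lower bound for the error\\
\hline\hline
DNN&$Cn^\delta$, $\delta>0$&$(2,1)$&$[\log_2n]^{\beta-\alpha}n^{-2\alpha}$\\
\hline
DNN&$C2^{cn^\nu}$, $\nu\geq0$&$(2+\nu,0)$&$[\log_2n]^{\beta}n^{-(2+\nu)\alpha}$\\
\hline
SNN&$Cn^\delta$, $\delta\geq0$&$(1,1)$&$[\log_2n]^{\beta-\alpha}n^{-\alpha}$\\
\hline
SNN&$C2^{cn^\nu}$, $\nu>0$&$(1+\nu,0)$&$[\log_2n]^{\beta}n^{-(1+\nu)\alpha}$\\
\hline
\end{tabular}
\caption{Special cases of Corollary \ref{nets}, where $C,c>0$.}
\label{T1}
\end{table}

\section{Upper bounds for entropy numbers}\label{S5}

Read in the other direction, Lemma \ref{key} and (\ref{net}) turn approximation rates into entropy bounds, as in \cite[Lemma 6.1]{PW2}.

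\subsection{Bounds via Lipschitz widths}

\begin{theorem}\label{inverse}
Let $N_n\in\N$ and $\gamma_n\geq1$ satisfy $N_n\lesssim n$ and
$$
N_n\log_2(4N_n\gamma_n)\lesssim t_n:=n^r[\log_2n]^q,\quad n\geq2,
$$
where $r\geq1$ and $q\in\R$. Then the following holds for all large $k$.
\begin{itemize}
\item[\rm(i)] If $d_{N_n}^{\gamma_n}(\cK)_X\lesssim\eta(n)$, then $\epsilon_k(\cK)_X\lesssim k^{-\alpha/r}[\log_2k]^{\beta+\alpha q/r}$.
\item[\rm(ii)] If $d_{N_n}^{\gamma_n}(\cK)_X\lesssim2^{-bn}$ for some $b>0$, and $t_n\gtrsim n^2$, then $\epsilon_k(\cK)_X\lesssim2^{-c_1k^{1/r}[\log_2k]^{-q/r}}$ for some $c_1>0$.
\end{itemize}
If instead $t_n\lesssim n^2$, then {\rm(ii)} applies with $(r,q)=(2,0)$.
\end{theorem}

\begin{Proof}
For (i), apply Lemma \ref{key} with a fixed integer $s>\alpha$ and $m=\lceil Ct_n\rceil$, where $C$ is large enough. Since $m^{-s}\lesssim\eta(n)$, there is a constant $C'$ such that
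$$
\epsilon_k(\cK)_X\lesssim\eta(n),\quad k\geq C't_n.
$$
For (ii), apply (\ref{net}) with $\tau=2^{-n}$. Since $N_n\log_2(3\gamma_n)+nN_n\lesssim t_n$, there is a constant $C'$ such that
$$
\epsilon_k(\cK)_X\lesssim2^{-bn}+2^{-n},\quad k\geq C't_n.
$$
In both estimates we take $n:=\lfloor\theta k^{1/r}[\log_2k]^{-q/r}\rfloor$. Then $\log_2n/\log_2k\to1/r$ and $t_n/k\to\theta^rr^{-q}$ as $k\to\infty$. For a small fixed $\theta>0$ we thus have $k\geq C't_n$ for all large $k$, and substituting this $n$ gives (i) and (ii).
\end{Proof}

\subsection{Bounds via DNN and SNN approximation rates}

\begin{cor}\label{invnets}
Let $E_n$ be the error of approximation of $\cK$ by the networks in one of the rows of Table {\rm\ref{T1}}. If $E_n\lesssim\eta(n)$, or if $E_n\lesssim2^{-bn}$ with $b>0$, then $\epsilon_k(\cK)_X$ is at most a constant multiple of the corresponding entry of Table {\rm\ref{T2}}.
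\end{cor}

\begin{Proof}
In each row $N\asymp n$. By (\ref{link}), Theorem \ref{inverse} applies with $(r,q)$ taken from Table \ref{T1}.
\end{Proof}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{||c|c|c|c||}
\hline
network&$w(n)$&if $E_n\lesssim\eta(n)$&if $E_n\lesssim2^{-bn}$\\
\hline\hline
DNN&$Cn^\delta$, $\delta>0$&$k^{-\alpha/2}[\log_2k]^{\beta+\alpha/2}$&$2^{-c_1\sqrt{k/\log_2k}}$\\
\hline
DNN&$C2^{cn^\nu}$, $\nu\geq0$&$k^{-\alpha/(2+\nu)}[\log_2k]^{\beta}$&$2^{-c_1k^{1/(2+\nu)}}$\\
\hline
SNN&$Cn^\delta$, $\delta\geq0$&$k^{-\alpha}[\log_2k]^{\beta+\alpha}$&$2^{-c_1\sqrt k}$\\
\hline
SNN&$C2^{cn^\nu}$, $\nu>0$&$k^{-\alpha/(1+\nu)}[\log_2k]^{\beta}$&$2^{-c_1k^{1/\max\{2,1+\nu\}}}$\\
\hline
\end{tabular}
\caption{Upper bounds for $\epsilon_k(\cK)_X$, $k\geq2$.}
\label{T2}
\end{table}

\begin{remark}\label{fix}
These are the estimates of Corollaries {\rm6.3} and {\rm6.7} of {\rm\cite{PW2}}, with one difference. The last entry of the last row is stated there with the exponent $1/(1+\nu)$ for all $\nu>0$. For $0<\nu<1$ that exponent is too large, and $1/2$ is best possible, see \S{\rm\ref{S7}}. The lower bounds of {\rm\cite{PW2}} are not affected.
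\end{remark}

\section{Conclusion}\label{S6}

The main theorem of \cite{PW2} follows from one volume estimate, once the accuracy of the net is chosen to be a power of the number of bits. The proof of (\ref{uniform}) uses only two properties of $\eta$, namely (\ref{reg}) and the relation $m^{-s}=o(\eta(m))$ for some $s$. It therefore applies unchanged to other rates with these properties, such as those containing iterated logarithms. The architecture of the network enters only through the number $T=N\ell\log_2(Ww)$.

\section{Appendix}\label{S7}

Here we give the example announced in Remark \ref{fix}. It is not used in any of the proofs above.

\begin{lemma}
Let $X=C([0,1])$ and $\sigma={\rm ReLU}$. There is a compact set $\cK\subset X$ such that
$$
E(\cK,\Sigma(W,1,1))_X\leq2^{-W},\quad W\geq2,\qquad\hbox{and}\qquad
\epsilon_{J^2}(\cK)_X\geq\tfrac12\,8^{-J},\quad J=3,4,\ldots.
$$
\end{lemma}

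\begin{Proof}
For $j\in\N$, the function
$$
h_j(x):=2^{j+1}\big[(x-2^{-j})_+-2(x-3\cdot2^{-j-1})_++(x-2^{1-j})_+\big]
$$
is the hat of height $1$ supported on $[2^{-j},2^{1-j}]$. The set $\cK:=\{\sum_ja_jh_j:\ 0\leq a_j\leq8^{-j}\}$ is isometric to $\prod_j[0,8^{-j}]\subset\ell_\infty$, and hence compact.

Each term $a_jh_j$ is produced by three neurons with all parameters in $[-1,1]$, because $2^{j+2}8^{-j}\leq1$. Keeping the first $\lfloor W/3\rfloor$ terms gives an error of at most $8^{-\lfloor W/3\rfloor-1}\leq2^{-W}$.

The elements of $\cK$ whose coefficients all lie in $8^{-J}\mathbb Z$ have mutual distances at least $8^{-J}$. For $J\geq3$ their number is
$$
\prod_{j=1}^J(8^{J-j}+1)>2^{3J(J-1)/2}\geq2^{J^2}.
$$
In any covering of $\cK$ by $2^{J^2}$ balls, two of these elements lie in the same ball, whose radius is then at least $\frac12\,8^{-J}$.
\end{Proof}

\end{document}
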